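\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\CC}{\textsc{CC}\xspace}
\newcommand{\CCC}{\textsc{CCC}\xspace}
\newcommand{\WCCC}{\textsc{WCCC}\xspace}
\newcommand{\LCC}{\textsc{LCC}\xspace}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\unit}{\mathbf{e}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\I}{\mathbb{I}}

\title{Approximating Latent Correlation Clustering and\\ Block-Diagonal Low-Rank Approximation via Cluster LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

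\begin{document}
\maketitle

\begin{abstract}
The cluster LP underlies the best approximation algorithms for \textsc{Correlation Clustering} and its chromatic versions. In these problems a cluster predicts the same relation for all of its pairs, and the known methods for solving the LP exploit this uniformity. We ask whether the LP remains tractable when each cluster has an internal structure that must also be found.

We show that it does for every model of constant rank. In \textsc{Latent Correlation Clustering}, each cluster chooses a bilinear map, each vertex chooses a vector of constant dimension from an arbitrary list, and the error is measured in an entrywise $\ell_p$ norm. We give a deterministic approximation scheme for its cluster LP, and hence a $(2+\varepsilon)$-approximation algorithm. The same ratio follows for approximating a matrix by a permuted block-diagonal matrix with any number of blocks of constant rank. For nonnegative rank-one blocks, this improves the ratio $15$ of Charikar and Hu. We also show that the LP has integrality gap exactly $2$, and that the general problem is NP-hard to approximate within any constant below $3/2$.
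\end{abstract}

\section{Introduction}
In \textsc{Correlation Clustering} (\CC), every pair of vertices is marked ``$+$'' or ``$-$'', and the task is to partition the vertices so that few ``$+$'' pairs are separated and few ``$-$'' pairs are joined~\cite{bbc}. In the language of matrices, we must approximate a $0/1$ matrix by a permuted block-diagonal matrix whose blocks consist of ones. The number of blocks is unrestricted.

After a series of algorithms based on the standard LP relaxation~\cite{cgw,acn,cmsy}, Cao et al.~\cite{cao} introduced the \emph{cluster LP}, which has a variable for every possible cluster, and obtained the ratio $1.485+\varepsilon$. Garc\'ia-Soriano and Schohn~\cite{gs} improved this to $1.3865+\varepsilon$ and gave an approximate separation oracle for the dual. Most recently, Azizeddin and Kipouridis~\cite{ak} proved that the integrality gap of the cluster LP is $4/3$ and obtained a ratio slightly below $4/3$.

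In \textsc{Chromatic Correlation Clustering} (\CCC)~\cite{bonchi}, the ``$+$'' pairs have colors and each cluster chooses one color. Abbasi, An, Byrka, Lee, and Shin~\cite{abbasi} extended the cluster LP to this problem and to its weighted version with probability constraints (\WCCC), obtaining the ratio $2+\varepsilon$ for both. Fan, Lee, and Lee~\cite{fll} obtained $1.64$ for \CCC, and later applied the cluster LP to pseudometric weights~\cite{fll2}.

The factor-$2$ rounding used by Abbasi et al.\ needs little more than the fact that a subset of a cluster is again a cluster. The work lies in solving the LP. Both preclustering~\cite{clln,cao,abbasi} and localization~\cite{gs} do this by using the fact that a useful cluster is dense in ``$+$'' pairs. This fails once clusters have internal structure. A cluster may then be a star, its parts may have very different sizes, and its entries may have very different magnitudes. It is therefore natural to ask how far beyond colors the approach extends.

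In this paper we extend it to every model of constant rank. In \textsc{Latent Correlation Clustering} (\LCC), a color is a bilinear map $T$, each vertex $u$ chooses a vector $x_u$ of constant dimension from its own list, and a cluster of color $T$ predicts $T(x_u,x_v)$ for the pair $uv$. Pairs in different clusters are predicted to be zero. We solve the cluster LP of this problem within a factor $1+\varepsilon$ of its fractional optimum, which yields a deterministic $(2+\varepsilon)$-approximation algorithm. No assumption is made on densities or magnitudes. \WCCC is the case in which the dimension is one and every list is $\{1\}$. Other cases include editing a graph into a disjoint union of blow-ups of small patterns, and \WCCC with pair weights of constant rank.

The result also applies to continuous models. Given a matrix, we find a partition of its rows and columns into blocks, and a matrix of rank at most $k$ for each block, whose total $\ell_p^p$ error is within $2+\varepsilon$ of the optimum. To our knowledge, no constant ratio was known for $k\ge2$. The case of nonnegative rank-one blocks and $p=2$ is nonnegative matrix factorization with two orthogonal factors. For it, Charikar and Hu~\cite{ch} gave a $15$-approximation when the number of blocks is unrestricted, and a larger constant when it is bounded. We obtain $2+\varepsilon$ and $7.83$, respectively.

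We complement the algorithm with two lower bounds. The integrality gap of our LP is exactly $2$, and \LCC is NP-hard to approximate within any constant below $3/2$. In particular, the ratio $4/3$ for \CC does not extend to this generality. We do not close the gap between $3/2$ and $2$, and we do not improve the ratios known for \CC, \CCC, or \WCCC themselves.

Our main technical result optimizes a single cluster under arbitrary vertex prices. Its error is an $\varepsilon$ fraction of the loss on the pairs that meet the cluster, however large the rest of the instance is. Several ingredients come from earlier work. The use of dual separation follows~\cite{gs}. Estimating differences of $\ell_p$ losses from a small sample is an idea from $\ell_p$ regression~\cite{dasgupta,musco,wy}; we prove the version that we need. Fixing a small fraction of the vertices at a time is familiar from dense constraint satisfaction~\cite{ggr,ms}. What lets us combine these without any density assumption is a pair of knapsack constraints, computable from the sample, that bound the interaction among all vertices that change their vectors.

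\section{Problem definitions}\label{sec:def}
We first define \LCC. Fix positive integers $k$ and $p$, and let $\|\cdot\|$ denote the entrywise $\ell_p$ norm. An instance consists of
\begin{itemize}
\item a set $V$ of $n$ vertices and a vector $A_{uv}\in\Q^d$ for each ordered pair of distinct vertices;
\item a set $L$ of colors and a bilinear map $T^\ell:\Q^k\times\Q^k\to\Q^d$ for each $\ell\in L$; and
\item a finite list $\Lambda^\ell_u\subseteq\Q^k$ of \emph{labels} for each $\ell\in L$ and $u\in V$.
\end{itemize}
Each vertex has a nonempty list for at least one color. A solution is a partition of $V$, a color $\ell$ for each part, and a label $x_u\in\Lambda_u^\ell$ for each vertex $u$ of that part. Let $B_{uv}:=T^\ell(x_u,x_v)$ if $u$ and $v$ are in one part of color $\ell$, and $B_{uv}:=0$ otherwise. The goal is to minimize $\sum_{u\ne v}\|A_{uv}-B_{uv}\|^p$.

The dimension $d$, the colors, and the lists are part of the input, whose bit length we denote by $N$. The notations $O(\cdot)$ and $\poly(\cdot)$ hide dependence on $k$ and $p$ only.

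\begin{theorem}\label{thm:main}
For every $\varepsilon>0$, there is a deterministic $(2+\varepsilon)$-approximation algorithm for \LCC that runs in time $N^{\poly(1/\varepsilon)}$.
\end{theorem}

\textbf{Special cases.}
In \WCCC, each pair $uv$ has a probability vector $w(uv)$ indexed by a set $\Sigma$ of colors and the symbol ``$-$''. The pair costs $1-w^c(uv)$ inside a cluster of color $c$, and $1-w^-(uv)$ if it is separated. Let $\unit_c$ denote the standard unit vectors, and take $p=1$ and $A_{uv}:=w(uv)-\unit_-$. Then
\[
\|A_{uv}-(\unit_c-\unit_-)\|=2(1-w^c(uv))\qquad\text{for every }c\in\Sigma\cup\{-\}.
\]
Hence the following problems are cases of \LCC, up to a scaling of the objective.
\begin{itemize}
\item \WCCC itself: take $k=1$, lists $\{1\}$, and $T^c(a,b):=ab\,(\unit_c-\unit_-)$.
\item Each cluster chooses a $k\times k$ \emph{pattern} $P$ over $\Sigma\cup\{-\}$ from a given family, each vertex chooses a type in $[k]$, and types $i,j$ predict $P_{ij}$. Take $T^P(\unit_i,\unit_j):=\unit_{P_{ij}}-\unit_-$. This covers editing an arbitrary graph so that every component is a biclique, or a union of a bounded number of possibly overlapping cliques. With $P_{gh}=gh^{-1}$, it covers simultaneous clustering and synchronization over a fixed finite group.
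\item The cost of each pair in \WCCC is multiplied by a weight $\omega_{uv}=\omega_{vu}=\langle a_u,a'_v\rangle\ge0$, for given vectors of constant dimension. Give $u$ the single label $(a_u,a'_u)$, multiply $A_{uv}$ by $\omega_{uv}$, and take $T^c((a,a'),(b,b')):=\langle a,b'\rangle(\unit_c-\unit_-)$.
\end{itemize}

\textbf{Notation.}
In Sections~\ref{sec:lp}--\ref{sec:solve}, we replace $A_{uv}$ by $(A_{uv},A_{vu})$ and $T^\ell(a,b)$ by $(T^\ell(a,b),T^\ell(b,a))$, and sum over unordered pairs $uv$. This preserves the objective. Writing
\[
\lambda^\ell_{uv}(a,b):=\|A_{uv}-T^\ell(a,b)\|^p,
\]
we then have $\lambda^\ell_{uv}(a,b)=\lambda^\ell_{vu}(b,a)$ and $\|T^\ell(a,b)\|=\|T^\ell(b,a)\|$. Let $\rho_u:=\sum_{v\ne u}\|A_{uv}\|^p$.

\section{Latent cluster LP}\label{sec:lp}
This section defines the relaxation and determines its integrality gap.

\textbf{Latent cluster LP.}
A \emph{labeled cluster} $b$ consists of a nonempty set $S_b\subseteq V$, a color $\ell$, and labels $x_u\in\Lambda^\ell_u$ for $u\in S_b$. For $uv\subseteq S_b$, write $\lambda_{uv}(b):=\lambda^\ell_{uv}(x_u,x_v)$, and let
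\[
\textstyle\cost(b):=\sum_{uv\subseteq S_b}\lambda_{uv}(b)+\frac12\sum_{u\in S_b,\,v\notin S_b}\|A_{uv}\|^p.
\]
The \emph{latent cluster LP}, whose optimal value we denote by $\LP$, is
\begin{align*}
\text{min }&\textstyle\sum_b\cost(b)\,z_b\\
\text{s.t. }&\textstyle\sum_{b:\,u\in S_b}z_b=1,&&\forall u\in V,\\
&z_b\ge0,&&\forall b.
\end{align*}
Its integral solutions are the solutions of \LCC, with the same costs.

\textbf{Cluster-based algorithm.}
We use the cluster-based rounding of~\cite{cao,abbasi}, which goes back to Kleinberg and Tardos~\cite{kt}, in a greedy form (see also~\cite{gs}). Given a feasible $z$, let
\[
\textstyle s_{uv}:=1-\sum_{b:\,uv\subseteq S_b}z_b
\quad\text{and}\quad
\lp(uv):=\sum_{b:\,uv\subseteq S_b}z_b\lambda_{uv}(b)+s_{uv}\|A_{uv}\|^p.
\]
The objective value of $z$ is $\sum_{uv}\lp(uv)$. Let $U$ be the set of unclustered vertices. Creating the cluster $S_b\cap U$, with the color and labels of $b$, settles the pairs within $U$ that meet $S_b$. Let $\mathsf{paid}(b)$ be the resulting cost of these pairs, and let $\mathsf{released}(b)$ be the sum of their $\lp$ values. While $U\neq\emptyset$, the algorithm picks $b$ in the support of $z$ with $S_b\cap U\ne\emptyset$ and $\mathsf{paid}(b)\le2\,\mathsf{released}(b)$, and creates this cluster.

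\begin{theorem}\label{thm:round}
Given a feasible $z$ by its support, the algorithm finds in polynomial time a solution whose cost is at most twice the objective value of $z$. The integrality gap of the latent cluster LP is exactly $2$, already for $k=1$.
\end{theorem}
\begin{proof}
Fix a pair $uv\subseteq U$. The clusters containing exactly one of $u$ and $v$ have total weight $2s_{uv}$. The pair thus contributes $\lp(uv)+s_{uv}\|A_{uv}\|^p\le2\,\lp(uv)$ to $\sum_bz_b\,\mathsf{paid}(b)$, and $(1+s_{uv})\lp(uv)$ to $\sum_bz_b\,\mathsf{released}(b)$. Clusters disjoint from $U$ contribute to neither sum, so a suitable $b$ always exists. Each pair is settled once, which proves the first statement.

For the lower bound, take $k=1$ and $L=V$. In the original notation, let $A_{uv}=1$ and $T^\ell(a,b)=ab$. Let $\Lambda^\ell_u=\{1\}$ for $u\ne\ell$ and $\Lambda^u_u=\emptyset$. A separated pair costs $2$, and $V$ cannot be one cluster, so every solution costs at least $2(n-1)$. Giving weight $\frac1{n-1}$ to each set $V\setminus\{\ell\}$ is feasible and costs $n$.
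\end{proof}

\section{Optimizing a single cluster}\label{sec:single}
By Theorem~\ref{thm:round}, it remains to solve the LP. We will separate its dual using the following \emph{labeling problem}. Fix one color and drop it from the notation. We are given nonempty finite lists $\Lambda_u\subseteq\Q^k$ and arbitrary functions $\psi_u:\Lambda_u\to\Q$. For a labeling $x\in\prod_u\Lambda_u$, let
\[
\textstyle F(x):=\sum_{uv}\lambda_{uv}(x_u,x_v)+\sum_u\psi_u(x_u)
\quad\text{and}\quad
R(x):=\sum_{uv:\,x_u\ne0\text{ or }x_v\ne0}\lambda_{uv}(x_u,x_v).
\]
Note that $R(x)$ ignores $\psi$ and all pairs outside the support of $x$. The rest of this section proves the following theorem.

\begin{theorem}\label{thm:single}
For every $\varepsilon>0$, a deterministic algorithm finds in time $N^{\poly(1/\varepsilon)}$ a labeling $x'$ such that $F(x')\le F(x)+\varepsilon R(x)$ for every labeling $x$.
\end{theorem}

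\subsection{Constructing a sample}
We use a standard fact several times. It follows from Cramer's rule by choosing a basis of maximum volume.

\begin{fact}\label{fact:vol}
Every compact set of vectors in a finite-dimensional real space contains a basis of its span in which every vector of the set has all coordinates in $[-1,1]$.
\end{fact}

Let $S$ be a set of at most $n$ vertices. A \emph{sample} of size $r$ consists of vertices $v_1,\dots,v_r\in S$, not necessarily distinct, and weights of the form $w_i=\frac{m}{rm_i}$ with $m,m_i\in[(k+1)n]$. For a function $\phi$ on $S$, we write $P\phi:=\sum_{v\in S}\phi(v)$ and $\hat P\phi:=\sum_iw_i\phi(v_i)$.

The next lemma says that one sample of constant size estimates the changes in loss for any number of regression problems at once. Its proof is deferred to Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
For every $\eta\in(0,\frac12]$ there is $r=\poly(1/\eta)$ with the following property. Let $S\neq\emptyset$, let $x_v\in\R^k\setminus\{0\}$ for $v\in S$, and let $\mathcal F$ be the space of functions $v\mapsto\langle\theta,x_v\rangle$ with $\theta\in\R^k$. Let $e_1,\dots,e_J$ be real functions on $S$. Then there are a sample of size $r$ and numbers $\xi_j\ge0$ with $\sum_j\xi_j\le\eta\sum_jP|e_j|^p$ such that
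\begin{enumerate}
\item[(a)] $\frac12P|f|^p\le\hat P|f|^p\le2P|f|^p$ for all $f\in\mathcal F$;
\item[(b)] $\sum_j\hat P|e_j|^p\le4\sum_jP|e_j|^p$; and
\item[(c)] $P(|e_j-f|^p-|e_j|^p)\le\hat P(|e_j-f|^p-|e_j|^p)+\eta P|f|^p+\xi_j$ for all $j$ and all $f\in\mathcal F$.
\end{enumerate}
\end{lemma}

\subsection{Constructing proposals}
For labelings $x$ and $y$, define
\begin{align*}
\Delta_u&:=\textstyle\psi_u(y_u)-\psi_u(x_u)+\sum_{v\ne u}\big(\lambda_{uv}(y_u,x_v)-\lambda_{uv}(x_u,x_v)\big),\\
\Delta_{uv}&:=\lambda_{uv}(y_u,y_v)-\lambda_{uv}(y_u,x_v)-\lambda_{uv}(x_u,y_v)+\lambda_{uv}(x_u,x_v).
\end{align*}
If $x^W$ agrees with $y$ on $W\subseteq V$ and with $x$ elsewhere, then
\begin{equation}\label{eq:expand}
\textstyle F(x^W)=F(x)+\sum_{u\in W}\Delta_u+\sum_{uv\subseteq W}\Delta_{uv}.
\end{equation}
We look for a \emph{proposal} $y$ whose first-order terms have a very small sum and whose second-order terms have a bounded sum.

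\begin{lemma}\label{lem:proposal}
For every $\eta\in(0,\frac12]$, one can compute in time $N^{\poly(1/\eta)}$ a set of labelings that contains, for every labeling $x$, a labeling $y$ with
\[
\textstyle\sum_u\Delta_u\le\eta R(x)\quad\text{and}\quad\sum_{uv}\Delta_{uv}\le C\,R(x),
\]
where $1\le C\le\poly(1/\eta)$.
\end{lemma}

\textbf{Algorithm description.}
Let $r$ be as in Lemma~\ref{lem:sample}. We enumerate all samples of size $r$, all labels $x_{v_i}$ of the sampled vertices, and all sets $I\subseteq[r]$ such that $(x_{v_i})_{i\in I}$ is linearly independent. Let $V'$ be the set of vertices that are not sampled. For $a\in\Q^k$ and $u\in V'$, define
\begin{align*}
\hat\mu(a)&:=\textstyle\sum_iw_i\|T(a,x_{v_i})\|^p,\\
\hat\lambda_u(a)&:=\textstyle\sum_iw_i\lambda_{uv_i}(a,x_{v_i}),\\
D_u(a)&:=\hat\lambda_u(a)+\I[a\ne0]\cdot\max\{0,\ \rho_u-2^p\hat\mu(a)\}.
\end{align*}
If $a=\sum_{i\in I}c_ix_{v_i}$, let $\sigma(a):=\sum_{i\in I}|c_i|^p/w_i$. If $a$ is not in this span, let $\sigma(a):=\infty$.

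We also enumerate a budget $D$, which is $0$ or of the form $j\cdot D_u(a)$ with $j\in[n]$, $u\in V'$, and $a\in\Lambda_u$. Among the labelings $y$ that have the enumerated labels on the sample, consider the problem
\begin{equation}\label{eq:knapsack}
\text{min }\sum_{u\in V'}\big(\psi_u(y_u)+\hat\lambda_u(y_u)\big)
\quad\text{s.t.}\quad
\sum_{u\in V'}D_u(y_u)\le D,\qquad\sum_{u\in V}\sigma(y_u)\le2kr.
\end{equation}
The first constraint keeps $y$ close to $x$, and it limits the entry of vertices with large unexplained rows. The second prevents $y$ from being much larger than $x$ in any direction.

Round each term of each constraint down to a multiple of $\frac1n$ times its right-hand side; if $D=0$, forbid the labels with $D_u(a)>0$ instead. Dynamic programming over the vertices solves the rounded problem in polynomial time. If \eqref{eq:knapsack} is feasible, the resulting $y$ has objective value at most its optimum and violates each constraint by a factor of at most $2$. We output all labelings found in this way, together with the zero labeling if the lists allow it.

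\begin{proof}[Proof of Lemma~\ref{lem:proposal}]
The running time is clear. It suffices to prove the first inequality with $O(\eta)$ in place of $\eta$. Fix $x$, and let $S:=\{v\mid x_v\ne0\}$ and $R:=R(x)$. If $S=\emptyset$, we take $y=x$, so assume otherwise.

Let $E_{uv}:=A_{uv}-T(x_u,x_v)$ for $u\ne v$, and $E_{uu}:=0$. Apply Lemma~\ref{lem:sample} with one function $e_j$ for each $u\in V$ and each coordinate of $v\mapsto E_{uv}$. Then $\sum_jP|e_j|^p\le2R$. Consider the iteration that uses the resulting sample with its labels under $x$. Let
\[
\textstyle\mu(a):=\sum_{v\in S}\|T(a,x_v)\|^p.
\]
Every coordinate of $v\mapsto T(a,x_v)$ belongs to $\mathcal F$, so (a) gives $\frac12\mu(a)\le\hat\mu(a)\le2\mu(a)$ for all $a$.

\textbf{Step 1. Feasibility of $x$.}
Choose $I$ by applying Fact~\ref{fact:vol} to the vectors $w_i^{1/p}x_{v_i}$. By (a), a linear functional that vanishes on the sampled labels vanishes on every $x_u$, so every $x_u$ lies in their span. Let $\theta_i$, for $i\in I$, be the coordinate functionals of the chosen basis. Each satisfies $\sum_{j=1}^rw_j|\langle\theta_i,x_{v_j}\rangle|^p\le r$. Using (a) again,
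\[
\textstyle\sum_u\sigma(x_u)=\sum_{i\in I}\sum_u|\langle\theta_i,x_u\rangle|^p\le2kr.
\]
Next, (b) gives $\sum_{u\in V'}\hat\lambda_u(x_u)\le8R$. For $u\in S$, we have
\[
\textstyle\rho_u\le2^{p-1}\big(\sum_v\|E_{uv}\|^p+\mu(x_u)\big)\le2^{p-1}\sum_v\|E_{uv}\|^p+2^p\hat\mu(x_u).
\]
Therefore $\sum_{u\in V'}D_u(x_u)\le(8+2^p)R$. Rounding this sum up to a multiple of its largest term gives an enumerated budget $D$ between the sum and twice the sum. For these $I$ and $D$, the labeling $x$ is feasible for \eqref{eq:knapsack}. Let $y$ be the labeling found in this iteration. It satisfies
\begin{equation}\label{eq:budgets}
\textstyle\sum_{u\in V'}D_u(y_u)=O(R)\quad\text{and}\quad\sum_u\sigma(y_u)\le4kr.
\end{equation}

\textbf{Step 2. Distance between $x$ and $y$.}
Let $\delta_u:=y_u-x_u$, which is zero on the sample. For $u\in V'$, the triangle inequality gives $\hat\mu(\delta_u)\le2^{p-1}(\hat\lambda_u(y_u)+\hat\lambda_u(x_u))$. Together with \eqref{eq:budgets}, this yields
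\begin{equation}\label{eq:delta}
\textstyle\sum_u\mu(\delta_u)=O(R).
\end{equation}
Let $S':=\{u\notin S\mid y_u\ne0\}$. For $u\in S'$, we have $y_u=\delta_u$, and hence $\rho_u\le D_u(y_u)+2^p\hat\mu(\delta_u)$. Thus
\begin{equation}\label{eq:new}
\textstyle\sum_{u\in S'}\rho_u=O(R).
\end{equation}

\textbf{Step 3. First-order terms.}
Sampled vertices have $\Delta_u=0$. For $u\in V'$,
\[
\textstyle\Delta_u\le\psi_u(y_u)-\psi_u(x_u)+\sum_{v\in S}\big(\|E_{uv}-T(\delta_u,x_v)\|^p-\|E_{uv}\|^p\big).
\]
Here the vertices outside $S$ contribute zero to $\Delta_u$, and the possible extra term $v=u$ is nonnegative because $E_{uu}=0$. Applying (c) to every coordinate and summing over $u$ gives
\[
\sum_u\Delta_u\le\sum_{u\in V'}\big(\psi_u(y_u)+\hat\lambda_u(y_u)-\psi_u(x_u)-\hat\lambda_u(x_u)\big)+\eta\sum_u\mu(\delta_u)+2\eta R.
\]
The first sum on the right is nonpositive, since $x$ is feasible for \eqref{eq:knapsack}. By \eqref{eq:delta}, the rest is $O(\eta)R$.

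\textbf{Step 4. Second-order terms.}
We have $\Delta_{uv}=0$ unless $uv\subseteq S\cup S'$. For the remaining pairs, we use $\Delta_{uv}\le\lambda_{uv}(y_u,y_v)+\|E_{uv}\|^p$ and the identity
\[
A_{uv}-T(y_u,y_v)=E_{uv}-T(\delta_u,x_v)-T(y_u,\delta_v).
\]
These give
\begin{equation}\label{eq:second}
\sum_{uv}\Delta_{uv}\le O(1)\cdot\Big(\sum_{uv\subseteq S\cup S'}\|E_{uv}\|^p+\sum_u\mu(\delta_u)+\sum_v\sum_u\|T(\delta_v,y_u)\|^p\Big).
\end{equation}
In the first sum, the pairs meeting $S$ contribute at most $R$. The pairs within $S'$ have $E_{uv}=A_{uv}$ and contribute $O(R)$ by \eqref{eq:new}. The second sum is $O(R)$ by \eqref{eq:delta}.

For the third sum, write $y_u=\sum_{i\in I}c_ix_{v_i}$. Each $i\in I$ satisfies
\[
\|c_iT(\delta_v,x_{v_i})\|^p=\frac{|c_i|^p}{w_i}\cdot w_i\|T(\delta_v,x_{v_i})\|^p\le\sigma(y_u)\,\hat\mu(\delta_v).
\]
Hence $\|T(\delta_v,y_u)\|^p\le k^p\sigma(y_u)\hat\mu(\delta_v)$. By \eqref{eq:budgets} and \eqref{eq:delta}, the third sum in \eqref{eq:second} is $O(r)R$. The lemma follows with $C=O(r)$.
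\end{proof}

\subsection{Fixing the vertices gradually}
Adopting a proposal on an $\alpha$ fraction of the vertices scales the second-order terms by $\alpha^2$. We use this to reduce the error step by step.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Call an algorithm \emph{$\kappa$-accurate} if, on every instance of the labeling problem, its output $x'$ satisfies $F(x')\le F(x)+\kappa R(x)$ for all $x$. Assume $\varepsilon\le1$, let $\eta:=\varepsilon/3$, and take $C$ from Lemma~\ref{lem:proposal}. By \eqref{eq:expand} with $W=V$, returning the best proposal is $(\eta+C)$-accurate.

Let $\alpha$ be a power of $\frac12$ in $(\frac\eta{2C},\frac\eta C]$. Let $\mathcal W$ be a family of $\poly(n/\alpha)$ subsets of $V$ such that a uniformly random member contains each vertex with probability $\alpha$, pairwise independently. Affine functions over a field of characteristic two give such a family.

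Given a $\kappa$-accurate algorithm, we build a new algorithm. For every proposal $y$ and every $W\in\mathcal W$, fix the labels of $y$ on $W$. Absorb the pairs with one endpoint in $W$ into the functions $\psi_u$ of the other endpoints, and run the given algorithm on $V\setminus W$. Return the best complete labeling.

Fix $x$, and let $y$ be its proposal from Lemma~\ref{lem:proposal}. The run for $y$ and $W$ yields a labeling of value at most $F(x^W)+\kappa R_W$, where $R_W$ is the part of $R(x)$ that comes from pairs within $V\setminus W$. By \eqref{eq:expand}, the average of this bound over $\mathcal W$ is at most
\[
F(x)+\big(\alpha\eta+\alpha^2C+(1-\alpha)^2\kappa\big)R(x)\le F(x)+\big(2\alpha\eta+(1-\alpha)\kappa\big)R(x).
\]
After $t$ repetitions of this construction, the accuracy is therefore at most $2\eta+(1-\alpha)^t(\eta+C)$. This is at most $\varepsilon$ for some $t=\poly(1/\varepsilon)$. The recursion has depth $t$ and makes $N^{\poly(1/\varepsilon)}$ calls at each node, which gives the running time.
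\end{proof}

The theorem also gives an approximation scheme when the number of clusters is constant. Such schemes were known, with better running times, for \CC~\cite{gg} and for binary low-rank approximation~\cite{ban,fomin}.

\begin{corollary}
For every constant $j$, \LCC restricted to solutions with at most $j$ clusters has a polynomial-time approximation scheme.
\end{corollary}
\begin{proof}
Enumerate the colors $\ell_1,\dots,\ell_j$. Represent label $a$ in cluster $i$ by the vector in $(\Q^k)^j$ whose $i$th component is $a$ and whose other components are zero. Discard the choice of colors if some vertex has no label. Otherwise apply Theorem~\ref{thm:single} with $T(a,b):=\sum_iT^{\ell_i}(a_i,b_i)$ and $\psi=0$. Then $F$ is the cost of the solution, and $R\le F$.
\end{proof}

\section{Solving the latent cluster LP}\label{sec:solve}
The dual LP maximizes $\sum_uq_u$ subject to $q(S_b)\le\cost(b)$ for every labeled cluster $b$, where $q(S):=\sum_{u\in S}q_u$. We first separate it approximately.

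\begin{lemma}\label{lem:sep}
Given $q\in\Q^V$, one can either find a violated dual constraint or certify that $q/(1+\varepsilon)$ is dual feasible. The running time is polynomial in $N$ and the bit length of $q$, with exponent $\poly(1/\varepsilon)$.
\end{lemma}
\begin{proof}
First check the singleton constraints $q_u\le\rho_u/2$. If they hold, then for each color $\ell$ consider the labeling problem with lists $\Lambda^\ell_u\cup\{0\}$, where $\psi_u(0):=-\rho_u/2$ and $\psi_u(a):=-q_u$ for $a\ne0$.

A pair with a zero label has loss $\|A_{uv}\|^p$, and each of its zero endpoints subtracts half of this amount through $\psi$. Hence $F(0)=0$, and $F(x)=\cost(b)-q(S_b)$ when $b$ is the labeled cluster on the support of $x\ne0$. Conversely, extend any labeled cluster $b$ of color $\ell$ by zeros to a labeling $x$. Then $R(x)\le2\,\cost(b)$ and $F(x)\le\cost(b)-q(S_b)$, where the singleton constraints account for members of $S_b$ with label zero.

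Apply Theorem~\ref{thm:single} with accuracy $\varepsilon/2$. If $F(x')<0$ for some color, then $x'$ gives a violated constraint. Otherwise $0\le(1+\varepsilon)\cost(b)-q(S_b)$ for every $b$.
\end{proof}

\begin{theorem}\label{thm:lp}
A feasible solution to the latent cluster LP of value at most $(1+\varepsilon)^2\,\LP$ can be computed deterministically in time $N^{\poly(1/\varepsilon)}$.
\end{theorem}
\begin{proof}
For a target $\tau$, run the ellipsoid method~\cite{gls} on the dual constraints together with $\sum_uq_u\ge\tau$, using Lemma~\ref{lem:sep} as the oracle. If no violated inequality is found for some query, stop and \emph{accept} $\tau$. In this case $\LP\ge\tau/(1+\varepsilon)$.

Otherwise every query is cut off, and we \emph{reject} $\tau$. The same run is valid for the polyhedron defined by the returned inequalities alone, so that polyhedron is empty. By duality, the primal restricted to the returned clusters and one singleton per vertex has value less than $\tau$. We solve this restricted LP exactly.

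There is a bound $\tau_0=2^{-\poly(N)}$ such that the optimum of every restricted LP is either $0$ or at least $\tau_0$. Also, $\LP\le2^{\poly(N)}$. Try $\tau=\tau_0(1+\varepsilon)^i$ for $i=0,1,\dots$ until the first rejection. If $i=0$, we have found a solution of value $0$. Otherwise the previous target was accepted, so $\tau\le(1+\varepsilon)^2\,\LP$.
\end{proof}

Theorems~\ref{thm:round} and~\ref{thm:lp} prove Theorem~\ref{thm:main} after rescaling $\varepsilon$.

\section{Block-diagonal low-rank approximation}
Call a matrix \emph{$k$-block-diagonal} if its rows and columns can be partitioned into groups so that the submatrix of each group has rank at most $k$ and all entries between different groups are zero. The factors of a block now range over a continuum. We show that lists of polynomial size suffice, even when the optimal error is exponentially smaller than the entries.

\begin{theorem}\label{thm:matrix}
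Given a rational matrix $M$, one can compute in time $N^{\poly(1/\varepsilon)}$ a $k$-block-diagonal matrix $B$ such that $\|M-B\|^p$ is at most $2+\varepsilon$ times its minimum over all real $k$-block-diagonal matrices.
\end{theorem}
\begin{proof}
Let $V$ be the set of rows and columns, and let $B^\star$ be an optimal matrix. Consider the bipartite graph of the nonzero entries of $M$. If the submatrix of every component has rank at most $k$, we return $M$. Otherwise $B^\star$ either vanishes on a nonzero entry of $M$ or is singular on a nonsingular $(k+1)\times(k+1)$ submatrix of $M$. Then $\|M-B^\star\|\ge2^{-\poly(N)}$.

We can therefore enumerate a power of two $\tau$ with $\|M-B^\star\|\le\tau\le2\|M-B^\star\|$. Assume that $\varepsilon\le1$ is rational. Let $\gamma:=\varepsilon\tau/(2kn^2)$, and let $\mathcal G$ be the set of multiples of $\gamma$ in $[-2\tau,2\tau]$. Note that $|\mathcal G|=O(n^2/\varepsilon)$.

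\textbf{Rounding a block.}
By Fact~\ref{fact:vol}, a block of $B^\star$ equals $XZ$, where $Z$ consists of a set $I$ of at most $k$ of its rows and $X$ has entries in $[-1,1]$. Change each entry of $Z$ by at most $\gamma$ to obtain $\tilde Z$, whose entries differ from the corresponding entries of $M$ by elements of $\mathcal G$.

Applying Fact~\ref{fact:vol} to the columns of $\tilde Z$ gives $\tilde Z=GY$. Here $G$ consists of a set $J$ of at most $k$ linearly independent columns of $\tilde Z$, and $Y$ has entries in $[-1,1]$. The matrix $XG$ consists of the columns of $X\tilde Z$ in $J$, so it is entrywise within $\tau+k\gamma$ of $M$. Change each of its entries by at most $\gamma$ to obtain $\tilde X$, whose entries again differ from those of $M$ by elements of $\mathcal G$.

The matrix $\tilde XY$ is entrywise within $2k\gamma$ of the original block. Doing this for every block gives $\tilde B$ with
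\[
\|M-\tilde B\|\le\|M-B^\star\|+\varepsilon\tau\le(1+2\varepsilon)\|M-B^\star\|.
\]

\textbf{The instance.}
A color is a triple $(I,J,G)$, where $|I|,|J|\le k$ and $G\in M_{I,J}+\mathcal G^{I\times J}$ has linearly independent columns. For this color, a row $u$ has the labels $(a,0)$ with $a\in M_{u,J}+\mathcal G^J$. A column $v$ has the labels $(0,a')$ with $Ga'\in M_{I,v}+\mathcal G^I$. We pad $a$ and $a'$ with zeros to length $k$, and add $0$ to every list.

Let $T((a,a'),(b,b')):=\langle a,b'\rangle$ for every color. Let $A_{uv}:=M_{uv}$ when $u$ is a row and $v$ is a column, and $A_{uv}:=0$ otherwise. This \LCC instance has polynomial size and labels of dimension $2k$. Each of its solutions defines a $k$-block-diagonal matrix whose error equals its cost, and one of them defines $\tilde B$. Theorem~\ref{thm:main} gives the ratio $(2+\varepsilon)(1+2\varepsilon)^p$, and we rescale $\varepsilon$.
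\end{proof}

In \emph{doubly orthogonal nonnegative matrix factorization}, we are given a nonnegative matrix $M$ and an integer $K$. The goal is to minimize $\|M-XY^\top\|^2$, with $p=2$, where each of $X$ and $Y$ is nonnegative and has $K$ pairwise orthogonal columns, possibly zero.

\begin{corollary}
This problem has a $(5+2\sqrt2+\varepsilon)$-approximation algorithm. If $K$ is at least the smaller dimension of $M$, it has a $(2+\varepsilon)$-approximation algorithm.
\end{corollary}
\begin{proof}
Nonnegative orthogonal vectors have disjoint supports. The feasible products are thus the nonnegative $1$-block-diagonal matrices with at most $K$ nonzero blocks. Let $B^\star$ be optimal, with error $\opt$. Apply Theorem~\ref{thm:matrix} with $k=1$ and take entrywise absolute values, which keeps the blocks of rank at most one and does not increase the error. The result $B$ satisfies $\|M-B\|^2\le(2+\varepsilon)\opt$. This proves the second statement.

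For general $K$, multiply each nonzero block $B_i$ by $\langle M,B_i\rangle/\|B_i\|^2\ge0$. This does not increase the error, and deleting $B_i$ afterwards increases it by exactly $\|B_i\|^2$. Let $B'$ keep the $K$ blocks of largest norm. The norms of the nonzero blocks are the nonzero singular values of $B$, so $B'$ is a best approximation of $B$ of rank at most $K$. Since $B^\star$ has rank at most $K$,
\begin{align*}
\|M-B'\|^2&=\|M-B\|^2+\|B-B'\|^2\le\|M-B\|^2+\|B-B^\star\|^2\\
&\le\big(2+\varepsilon+(1+\sqrt{2+\varepsilon})^2\big)\opt=\big(5+2\sqrt2+O(\varepsilon)\big)\opt.\qedhere
\end{align*}
\end{proof}

\section{Hardness of approximation}
We reduce from \textsc{Label Cover} with bounded degrees. An instance is a bipartite graph $(U,W,E)$ with a map $\pi_e:\Sigma\to[m]$ for each edge $e$. Values $a_u\in\Sigma$ and $b_w\in[m]$ satisfy $e=uw$ if $\pi_e(a_u)=b_w$. For every $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most $\delta|E|$ can be. This holds even when $|\Sigma|$, $m\ge2$, and the degrees are bounded by constants depending on $\delta$~\cite{raz,feige}.

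\begin{theorem}
For every $\varepsilon>0$ there is a constant $k$ such that, for every $p$, \LCC is NP-hard to approximate within $3/2-\varepsilon$. This holds even when $A$ is the adjacency matrix of a graph.
\end{theorem}
\begin{proof}
Replace each edge $e=uw$ by two paths of $m$ edges from $u$ to $w$. Number the vertices of each path $0,\dots,m$, starting from $u$. Let $A$ be the adjacency matrix of the new graph. We define the following \emph{regions}.
\begin{itemize}
\item For $u\in U$ and $a\in\Sigma$, region $(u,a)$ contains $u$. For each $e\ni u$, it contains the positions below $\pi_e(a)$ on the first path and below $m+1-\pi_e(a)$ on the second.
\item For $w\in W$ and $b\in[m]$, region $(w,b)$ contains $w$. For each $e\ni w$, it contains the positions at least $b$ on the first path and at least $m+1-b$ on the second.
\end{itemize}
The regions cover all vertices, and their sizes are bounded by a constant $k$. Each region is a color. Its $i$th vertex has the list $\{\unit_i\}$, all other vertices have empty lists, and $T(\unit_i,\unit_j)$ is the entry of $A$ for its $i$th and $j$th vertices. A solution is thus a partition into subsets of regions, and its cost is twice the number of cut edges.

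If all edges of the \textsc{Label Cover} instance can be satisfied, the corresponding regions partition the vertices and cut each path once. This cuts $2|E|$ edges.

Conversely, consider any solution. The cluster of $u\in U$ has a color $(u,a_u)$, and the cluster of $w\in W$ has a color $(w,b_w)$. These clusters are distinct, so every path is cut. If $\pi_e(a_u)<b_w$, then position $\pi_e(a_u)$ of the first path of $e$ belongs to neither cluster, and this path is cut at least twice. If $\pi_e(a_u)>b_w$, the same holds for position $m+1-\pi_e(a_u)$ of the second path. Hence, when at most $\delta|E|$ edges can be satisfied, at least $(3-\delta)|E|$ edges are cut. Taking $\delta=\varepsilon$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{abbasi} F.~Abbasi, H.-C.~An, J.~Byrka, C.~Lee, and Y.~Shin. Approximating (weighted) chromatic correlation clustering via cluster LP. arXiv preprint, October 2025.
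\bibitem{acn} N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: ranking and clustering. \emph{J.~ACM}, 2008.
\bibitem{ak} S.~Azizeddin and E.~Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
\bibitem{ban} F.~Ban, V.~Bhattiprolu, K.~Bringmann, P.~Kolev, E.~Lee, and D.~Woodruff. A PTAS for $\ell_p$-low rank approximation. \emph{SODA}, 2019.
\bibitem{bbc} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 2004.
\bibitem{bonchi} F.~Bonchi, A.~Gionis, F.~Gullo, C.~Tsourakakis, and A.~Ukkonen. Chromatic correlation clustering. \emph{ACM TKDD}, 2015.
\bibitem{cao} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl. Understanding the cluster linear program for correlation clustering. \emph{STOC}, 2024.
\bibitem{cgw} M.~Charikar, V.~Guruswami, and A.~Wirth. Clustering with qualitative information. \emph{JCSS}, 2005.
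\bibitem{ch} M.~Charikar and L.~Hu. Approximation algorithms for orthogonal non-negative matrix factorization. \emph{AISTATS}, 2021.
\bibitem{cmsy} S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. \emph{STOC}, 2015.
\bibitem{clln} V.~Cohen-Addad, E.~Lee, S.~Li, and A.~Newman. Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering. \emph{FOCS}, 2023.
\bibitem{dasgupta} A.~Dasgupta, P.~Drineas, B.~Harb, R.~Kumar, and M.~Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM J.~Comput.}, 2009.
\bibitem{fll} C.~Fan, D.~Lee, and E.~Lee. 1.64-approximation for chromatic correlation clustering via chromatic cluster LP. arXiv:2507.15417.
\bibitem{fll2} C.~Fan, D.~Lee, and E.~Lee. Pseudometric-weighted correlation clustering via spectral preclustering. arXiv:2609.17403.
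\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J.~ACM}, 1998.
\bibitem{fomin} F.~Fomin, P.~Golovach, D.~Lokshtanov, F.~Panolan, and S.~Saurabh. Approximation schemes for low-rank binary matrix approximation problems. \emph{ACM Trans.\ Algorithms}, 2020.
\bibitem{gs} D.~Garc\'ia-Soriano and A.~Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.
\bibitem{gg} I.~Giotis and V.~Guruswami. Correlation clustering with a fixed number of clusters. \emph{Theory of Computing}, 2006.
\bibitem{ggr} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{J.~ACM}, 1998.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships. \emph{J.~ACM}, 2002.
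\bibitem{ms} C.~Mathieu and W.~Schudy. Yet another algorithm for dense max cut: go greedy. \emph{SODA}, 2008.
\bibitem{musco} C.~Musco, C.~Musco, D.~Woodruff, and T.~Yasuda. Active linear regression for $\ell_p$ norms and beyond. \emph{FOCS}, 2022.
\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J.~Comput.}, 1998.
\bibitem{wy} D.~Woodruff and T.~Yasuda. Coresets for multiple $\ell_p$ regression. \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\section{Deferred analysis from Section~\ref{sec:single}}\label{app:sample}
We begin with two elementary estimates. Let $h(a,b):=|a-b|^p-|a|^p-|b|^p$, which is symmetric in $a$ and $b$.

\begin{fact}\label{fact:h}
For every $\gamma\in(0,1]$ there is $\Gamma=\poly(1/\gamma)$ such that $|h(a,b)|\le\frac\gamma4|a|^p+\Gamma|b|^p$ for all real $a$ and $b$.
\end{fact}
\begin{proof}
By the mean value theorem, $|h(a,b)|\le p|b|(|a|+|b|)^{p-1}+|b|^p$. Let $t:=\gamma/(p2^{p+1})$. The first term is at most $\frac\gamma4|a|^p$ if $|b|\le t|a|$, and at most $p(2/t)^{p-1}|b|^p$ otherwise.
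\end{proof}

\begin{fact}\label{fact:net}
Let $f$ range over the ball of radius $s$ in a normed space of dimension at most $k$. Let $\phi_f$ be functions on a probability space such that $\phi_0=0$ and $f\mapsto\phi_f(v)$ is $\beta$-Lipschitz for every $v$. Given $r\ge2$ independent points, the supremum over $f$ of the absolute difference between the empirical mean and the mean of $\phi_f$ has expectation $O(\beta s\sqrt{\log r/r})$.
\end{fact}
\begin{proof}
The ball has an $(s/r)$-net of size at most $(3r)^k$, and $|\phi_f|\le\beta s$. Apply Hoeffding's inequality and the union bound on the net. Passing to the whole ball adds at most $2\beta s/r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We draw the sample at random and show that it has all the properties with positive probability.

\textbf{The sampling distribution.}
Apply Fact~\ref{fact:vol} to $\{f\in\mathcal F\mid P|f|^p=1\}$ to obtain a basis $(f_i)$. Every $f\in\mathcal F$ satisfies
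\[
\textstyle|f(v)|^p\le k^{p-1}\,P|f|^p\cdot\sum_i|f_i(v)|^p.
\]
Let $m_v:=\lceil n\sum_i|f_i(v)|^p\rceil$, which is positive because $x_v\ne0$. Let $m:=\sum_vm_v\le(k+1)n$ and $\pi_v:=m_v/m$. Then $|f(v)|^p\le(k+1)^p\pi_vP|f|^p$. Draw $v_1,\dots,v_r$ independently from $\pi$, and set $w_i:=1/(r\pi_{v_i})$.

All expressions in the lemma are homogeneous of degree $p$. We may thus divide the values $f(v)$ and $e_j(v)$ by $\pi_v^{1/p}$, and regard $P$ as the mean under $\pi$ and $\hat P$ as the empirical mean. After this change,
\[
\|f\|_\infty^p\le(k+1)^pP|f|^p\qquad\text{for all }f\in\mathcal F.
\]
Let $\gamma:=\eta/(4(k+1)^p)$. By Fact~\ref{fact:net} and Markov's inequality, for a sufficiently large $r=\poly(1/\eta)$, we have with probability at least $\frac34$ that
\begin{equation}\label{eq:embed}
\big|(\hat P-P)|f|^p\big|\le\gamma\|f\|_\infty^p\le\tfrac\eta4P|f|^p\qquad\text{for all }f\in\mathcal F.
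\end{equation}
This implies (a). By Markov's inequality, (b) also holds with probability at least $\frac34$.

\textbf{The cross terms.}
For a function $e$, define the nonnegative random variable
\[
\xi(e):=\sup_{f\in\mathcal F}\Big(\big|(\hat P-P)h(e,f)\big|-\gamma\|f\|_\infty^p\Big).
\]
We claim that $\E\xi(e)\le\gamma P|e|^p$ for a sufficiently large $r=\poly(1/\eta)$ that does not depend on $e$. This is trivial for $e=0$, so by scaling we assume $P|e|^p=1$.

Let $Y:=(\hat P+P)|e|^p$, so that $\E Y=2$, and write $s:=\|f\|_\infty$. Fact~\ref{fact:h} gives $|(\hat P-P)h(e,f)|\le\frac\gamma2s^p+\Gamma Y$. We may therefore restrict the supremum to
\begin{equation}\label{eq:range}
s^p\le2\Gamma Y/\gamma.
\end{equation}
For a threshold $t\ge1$ chosen below, let $H:=\{v\mid|e(v)|>t\}$. Note that $P(H)\le t^{-p}$. We bound the contributions of $H$ and of its complement separately.

On $H$, we use Fact~\ref{fact:h} with the roles of $e$ and $f$ exchanged. By \eqref{eq:range}, the contribution of $H$ is at most
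\[
\tfrac\gamma4Y+\Gamma s^p(\hat P+P)(H)\le\tfrac\gamma4Y+\tfrac{2\Gamma^2}\gamma\,Y\cdot(\hat P+P)(H).
\]
Independence of the draws gives $\E[\hat P|e|^p\cdot\hat P(H)]\le\frac1r+P(H)$. Hence $\E[Y\cdot(\hat P+P)(H)]\le4t^{-p}+\frac1r$.

Outside $H$, the contribution is at most $\frac\gamma2s^p+2\Gamma t^p$. This is at most $\gamma s^p$ when $s\ge s_0:=(4\Gamma/\gamma)^{1/p}t$. For $s\le s_0$, the functions $h(e,f)\I[v\notin H]$ satisfy the assumptions of Fact~\ref{fact:net} with $\beta=2p(t+s_0)^{p-1}$. Combining the two parts, we obtain
\[
\E\xi(e)\le\frac\gamma2+\frac{2\Gamma^2}\gamma\Big(\frac4{t^p}+\frac1r\Big)+O\Big(\beta s_0\sqrt{\log r/r}\Big).
\]
Choosing first $t$ and then $r$ as sufficiently large polynomials in $1/\eta$ makes this at most $\gamma$, which proves the claim.

Let $\xi_j:=\xi(e_j)$. Since $\gamma\le\eta/4$, Markov's inequality gives $\sum_j\xi_j\le\eta\sum_jP|e_j|^p$ with probability at least $\frac34$. Hence some sample satisfies this bound, \eqref{eq:embed}, and (b) simultaneously. Finally, $|e_j-f|^p-|e_j|^p=h(e_j,f)+|f|^p$. For this sample, the values of $P$ and $\hat P$ on this function differ by at most $\xi_j+2\gamma\|f\|_\infty^p\le\xi_j+\eta P|f|^p$, which is (c).
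\end{proof}

\end{document}
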